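# The dimension of the set of slow costs in multicategory classification

Claude

*Autonomous unpublished manuscript*

## Abstract

When the conditional probabilities have smoothness $s$ in dimension $d$, the minimax rate of classification has exponent $r_0=s/(2s+d)$, whatever the misclassification costs are. The distribution which forces this rate, however, is chosen after the cost. We ask for how many costs a *single* distribution can force a slow rate. For $r_0<r<2r_0$ we determine the minimax Hausdorff dimension of the set of cost matrices at which the excess risk is not $O(n^{-r})$, both for the uniform marginal and for marginal densities in $L_p$. For bounded densities and $s>d$, the dimension first grows linearly in $r$, then stays constant, and grows again from $r=2/3$. One adaptive plug-in rule is optimal in all cases.

**Keywords:** rate of convergence, multicategory classification, nonstandard cost, Hausdorff dimension, Morse–Sard theorem.

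**Mathematics Subject Classification:** 62C20, 62H30, 62G20, 28A78

## 1 Introduction

Let $(X,Y)$ be a random pair with values in $\Omega\times\{0,\dots,m-1\}$, where $\Omega=[0,1]^d$ and $m\ge2$. Write $\mu$ for the distribution of $X$, and $\eta_i(x)=P\{Y=i\mid X=x\}$. A *cost matrix* $C=(c_{ai})$ gives the cost of deciding $a$ when the class is $i$. We require $c_{ii}=0$ and $c_{ai}>0$ for $a\ne i$, so the cost matrices form the set
$$\mathcal C=(0,\infty)^N,\qquad N=m(m-1).$$
The risk of a classifier $g$ is $L^C(g)=E\,c_{g(X)Y}$.

Let $D_n$ consist of $n$ independent copies $(X_k,Y_k)$ of $(X,Y)$. A *rule* is a sequence of Borel maps $(D_n,C,x)\mapsto g_n^C(x)$. Thus a rule is told the cost, and may treat different costs in unrelated ways. Its excess risk is
$$\mathcal E_n(C)=EL^C(g_n^C)-\inf_gL^C(g).$$

For conditional probabilities of smoothness $s$, Yang [2] showed that the minimax exponent in binary classification is
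$$r_0=\frac{s}{2s+d}.$$
Chen and You [3] treated the classes $\mathcal D^{(\lambda,\omega)}$ defined by a concave modulus of continuity. They obtained one and the same rate for $m$ categories and for each binary cost $c_{10}=\alpha$, $c_{01}=2-\alpha$. Antos [4] proved that, for the standard cost, the exponent $r_0$ can be forced by a distribution which does not change with $n$. Faster rates hold under a margin condition at the given cost; see Audibert and Tsybakov [5] and, for cost matrices, Reeve and Brown [6].

All these results fix the cost first. Their unfavourable distributions concentrate near the decision boundary of that cost, and are typically harmless for other costs. It is therefore natural to fix the distribution and ask how large the set of unfavourable costs can be. Below, $\dim$ denotes Hausdorff dimension.

**Definition 1.1** For a rule, a distribution and $r>0$, the set of *slow costs* is the Borel set
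$$S(r)=\{C\in\mathcal C:\ \limsup_{n\to\infty}n^r\mathcal E_n(C)=\infty\}.$$
The *minimax dimension* of a class $\mathcal D$ of distributions is
$$\dim(\mathcal D,r)=\inf_{\text{rules}}\ \sup_{P\in\mathcal D}\ \dim S(r).$$

Two known facts bear on this question. The squared loss is a uniform mixture of binary cost-weighted losses [7], so for $m=2$ and $r<2r_0$ one can make $S(r)$ a Lebesgue null set. Also, level sets are easier to estimate at noncritical levels; see, for example, [8]. As far as we know, the dimension of $S(r)$ has not been studied.

In this paper we compute it, without any margin condition. Put
$$\theta=\frac ds,\qquad \gamma_p(r)=1-\frac{2-r/r_0}{r+(1-r)/p}\quad(1\le p\le\infty),$$
so that $r_0=1/(2+\theta)$ and $\gamma_1(r)=r/r_0-1$. For $r_0<r<2r_0$, the minimax dimension is $N-1+\Delta(r)$ for the uniform marginal, and $N-1+\Delta_p(r)$ for marginal densities in $L_p$, where
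$$\Delta(r)=\min\{\gamma_1(r),\theta\},\qquad \Delta_p(r)=\max\{\Delta(r),\gamma_p(r)\}.\tag{1.1}$$
For instance, for bounded densities and $s>d$,
$$\Delta_\infty(r)=\begin{cases}r/r_0-1,& r_0<r\le\frac{s+d}{2s+d},\\[2pt] d/s,&\frac{s+d}{2s+d}\le r\le\frac23,\\[2pt] 3+d/s-2/r,&\frac23\le r<2r_0.\end{cases}$$
The first piece comes from flat parts of the conditional probabilities. The second is the ceiling which the Morse–Sard theorem puts on such behaviour. The third comes from regular decision boundaries near which observations are scarce. We do not treat the endpoints $r_0$ and $2r_0$, where subpolynomial factors matter.

Several tools are adapted from earlier work. The upper bounds combine the peeling argument of [5] with averaging against a Frostman measure, as in Kaufman [9]. The estimator is defined by constraints on residuals, in the spirit of Davies and Kovac [12]. The lower bounds use random signs at infinitely many scales, as in [4], and one of them uses a staircase of Whitney's type [11].

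## 2 Multicategory classification

In this section we find the minimax dimension for the uniform marginal. The auxiliary results allow general marginals, for use in Section 3.

Let $\lambda\ge0$ be an integer and $\omega$ a concave modulus of continuity. We assume that
$$\beta=\lim_{t\to0}\frac{\log\omega(t)}{\log t}\ \text{ exists},\qquad s=\lambda+\beta>0.$$
Necessarily $0\le\beta\le1$.

**Definition 2.1** The set $\mathcal F^{(\lambda,\omega)}$ consists of the $C^\lambda$ functions on $\mathbb R^d$ whose partial derivatives of order $\lambda$ have modulus of continuity at most $\omega$. The class $\mathcal D^{(\lambda,\omega)}$ consists of the distributions for which $\mu$ is uniform on $\Omega$ and every $\eta_i$ is the restriction of a function in $\mathcal F^{(\lambda,\omega)}$.

Throughout, the $\eta_i$ have this smoothness and form a probability vector at every point of $\Omega$. We write $|A|$ for Lebesgue measure and $T=\{1,\frac12,\frac14,\dots\}$. Constants $K$ may depend on the distribution, measures and exponents under consideration, but not on the sample size or the scale.

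We begin with the upper bound, and first construct the rule. For $\sigma=k+b$, with $k\ge0$ an integer and $0<b\le1$, let $\|f\|_\sigma$ be the maximum of the suprema on $\Omega$ of the absolute values of the derivatives of order at most $k$, and of the $b$-Hölder constants of those of order $k$. Distances here are in the maximum norm. Then $\|f\|_\sigma\le d\|f\|_{\sigma'}$ for $\sigma\le\sigma'$. For $1\le j\le n^2$, fix a sequence $\mathcal B_{n,j}$ which is uniformly dense in
$$\{f:\Omega\to[0,1]\ :\ \|f\|_{j/n}\le\log n\}.$$

Let $\mathcal A_n$ be the family of sets $\{x\in Q:\Pi(x)>0\}$, where $Q\subset\Omega$ is a closed axis-parallel cube with rational vertices and $\Pi$ is a polynomial with rational coefficients and degree at most $\log n$. Put $\Lambda=(\log n)^{d+2}$ and $n(A)=\#\{k\le n:X_k\in A\}$. Call $f$ *admissible for class $i$* if
$$\Big|\sum_{k:X_k\in A}\big(I_{\{Y_k=i\}}-f(X_k)\big)\Big|\le2\sqrt{\Lambda\, n(A)}\qquad\text{for all }A\in\mathcal A_n.\tag{2.1}$$
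Take the largest $j$ for which $\mathcal B_{n,j}$ contains an admissible function, and let $\eta_i^{(n)}$ be the first such function. If there is no such $j$, put $\eta_i^{(n)}=0$.

When $n$ is a power of $2$, define
$$g_n^C(x)=\arg\min_a\sum_ic_{ai}\,\eta_i^{(n)}(x),$$
breaking ties by the smallest index. For other $n$, use the first $2^{\lfloor\log_2n\rfloor}$ observations. We call this the *plug-in rule*. It does not depend on $\lambda$, $\omega$, $\mu$ or $r$.

**Lemma 2.1** Let $\mu$ be arbitrary, $\theta'>\theta$ and $e_n=\max_i|\eta_i^{(n)}-\eta_i|$. There is a constant $K$ such that, with $\delta_n=(\log n)^K/n$, the following holds with probability at least $1-1/n$ for all large $n$:
$$\mu\{e_n>t\}\le\delta_nt^{-2-\theta'}\qquad\text{for all }t\in T.\tag{2.2}$$
If $\mu$ is uniform, then on the same event $\sup e_n\le K\delta_n^{1/(2+\theta')}$.

**Proof.** Boxes have VC dimension $2d$, and the positivity sets of our polynomials have VC dimension at most $(1+\log n)^d$ (see [1]). By Sauer's lemma, the largest number $G_n$ of traces of $\mathcal A_n$ on $2n$ points satisfies $\log G_n=O((\log n)^{d+1})=o(\Lambda)$.

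Apply Hoeffding's inequality conditionally on the $X_k$. Except with probability $2mG_ne^{-2\Lambda}$, every $\eta_i$ satisfies (2.1) with the factor $2$ replaced by $1$. Next, the relative deviation inequality of Vapnik and Chervonenkis [13] states that
$$P\big\{\mu(A)-n(A)/n>\epsilon\sqrt{\mu(A)}\ \text{ for some }A\in\mathcal A_n\big\}\le4G_ne^{-n\epsilon^2/4}.$$
With $\epsilon^2=\Lambda/n$, it shows that, except with probability $4G_ne^{-\Lambda/4}$,
$$\mu(A)\le\frac{2n(A)+\Lambda}{n}\qquad\text{for all }A\in\mathcal A_n.\tag{2.3}$$
For large $n$ the two exceptional probabilities add up to less than $1/n$. We work outside these events.

Put $\sigma=d/\theta'<s$. For large $n$ there is $j$ with $\sigma\le j/n\le(\sigma+s)/2$, and $\|\eta_i\|_{j/n}\le\log n$. Any element of $\mathcal B_{n,j}$ within $1/n$ of $\eta_i$ is admissible. Consequently $u=\eta_i^{(n)}-\eta_i$ satisfies
$$\|u\|_\sigma\le2d\log n,\qquad\Big|\sum_{k:X_k\in A}u(X_k)\Big|\le3\sqrt{\Lambda\,n(A)}\quad(A\in\mathcal A_n).$$

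Let $t\in T$. By Taylor's formula we can divide $\Omega$ into cubes of side $h$, with $h^{-d}\le K(t^{-1}\log n)^{\theta'}$, so that on each cube $Q$ the function $u$ is within $t/4$ of a rational polynomial $\Pi$ of degree less than $\sigma$. The sets $A^\pm=\{x\in Q:\pm\Pi(x)>t/2\}$ belong to $\mathcal A_n$ and cover $Q\cap\{|u|>t\}$. Since $\pm u>t/4$ on $A^\pm$, we have $n(A^\pm)\le144\Lambda/t^2$. By (2.3),
$$\mu(A^+\cup A^-)\le\frac{578\Lambda}{nt^2}\le\frac{h^d}{m}\,\delta_nt^{-2-\theta'},$$
provided the exponent in $\delta_n$ is large enough. Summing over $Q$ and $i$ gives (2.2).

If $\mu$ is uniform, take the smallest $t\in T$ with $\delta_nt^{-2-\theta'}\le1/2$. Then $|\Pi|\le t/2$ on at least half of $Q$, which implies $\sup_Q|\Pi|\le Kt$. Indeed, if no such constant existed, rescaling and compactness would give a nonzero polynomial vanishing on half of the unit cube. Hence $\sup e_n\le Kt$. ■

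For a probability measure $\pi$ with compact support in $\mathcal C$, let $B$ be the maximum of $\sum_{a,i}c_{ai}$ on the support. Put
$$\ell^C_{ab}(x)=\sum_i(c_{ai}-c_{bi})\eta_i(x),\qquad w_t(x)=\sum_{a\ne b}\pi\{C:|\ell_{ab}^C(x)|\le Bt\}.$$

**Theorem 2.2** Suppose that $0\le\gamma\le\kappa\le1$ and
$$\sup_\Omega w_t\le Kt^\gamma,\qquad\int w_t\,d\mu\le Kt^\kappa\qquad(t\in T).$$
Then the plug-in rule satisfies $\pi(S(r))=0$ for
$$r<\frac{1+\kappa}{2+\theta+\kappa-\gamma}.$$
If $\mu$ is uniform, the same holds for $r<(1+\kappa)r_0$.

**Proof.** Let $n$ be a power of $2$. Suppose that the rule decides $a$ at $x$, and that $b$ is a Bayes decision. The excess conditional cost is $\ell^C_{ab}(x)$, and
$$0\le\ell^C_{ab}(x)\le\sum_i(c_{ai}-c_{bi})\big(\eta_i(x)-\eta_i^{(n)}(x)\big)\le Be_n(x)\le B.$$
If it is positive, it lies in $(Bt/2,Bt]$ for some $t\in T$, and then $e_n(x)>t/2$. Therefore
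$$\int\Big(L^C(g_n^C)-\inf_gL^C(g)\Big)\,d\pi(C)\le B\sum_{t\in T}t\int_{\{e_n>t/2\}}w_t\,d\mu.$$
On the event of Lemma 2.1, the right side is at most
$$K\sum_{t\in T}\min\{t^{1+\kappa},\ \delta_nt^{\gamma-1-\theta'}\}\le K\delta_n^{(1+\kappa)/(2+\theta'+\kappa-\gamma)},$$
since the terms decrease geometrically on both sides of the crossing point. If $\mu$ is uniform, only the terms with $t\le K\delta_n^{1/(2+\theta')}$ remain, and their sum is at most $K\delta_n^{(1+\kappa)/(2+\theta')}$. The exceptional event contributes at most $B/n$ to the expectation.

Taking $\theta'$ close to $\theta$, we get $\int\mathcal E_n\,d\pi=O(n^{-r'})$ for some $r'>r$. Thus $\sum_k2^{kr}\mathcal E_{2^k}(C)<\infty$ for $\pi$-almost every $C$. Since the rule changes only at powers of $2$, such a $C$ is not in $S(r)$. ■

For $0<\gamma\le1$, call $\pi$ a *$\gamma$-measure* if every ball of radius $t$ has measure at most $Kt^{N-1+\gamma}$. We use two standard facts [14, Theorem 8.8]. A Borel set of positive $(N-1+\gamma)$-dimensional Hausdorff measure contains the support of a $\gamma$-measure (Frostman's lemma). Conversely, a Borel set charged by a $\gamma$-measure has positive Hausdorff measure in that dimension.

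**Lemma 2.3** For a $\gamma$-measure, $\sup_\Omega w_t\le Kt^\gamma$.

**Proof.** Each $\eta_i(x)$ occurs, up to sign, as a coefficient of the linear form $C\mapsto\ell^C_{ab}(x)$. Hence some coefficient has absolute value at least $1/m$. The part of the support where $|\ell^C_{ab}(x)|\le Bt$ thus lies in a slab of width $Kt$, and can be covered by $Kt^{-(N-1)}$ balls of radius $t$. ■

If $s>d$, then $\lambda\ge1$. In this case let $\mathcal Z$ be the set of *critical costs*: those $C$ for which $\ell^C_{ab}$ and its gradient vanish at a common point of $\Omega$, for some $a\ne b$. It is closed in $\mathcal C$.

**Lemma 2.4** Let $s>d$. Then $\dim\mathcal Z\le N-1+\theta$. If the support of $\pi$ is disjoint from $\mathcal Z$, then $\int_\Omega w_t\,dx\le Kt$.

**Proof.** We use Moreira's form of the Morse–Sard theorem [10]. Let $\Psi:\mathbb R^{n_1}\to\mathbb R^{n_2}$ be of class $C^k$, $k\ge1$, with locally $\epsilon$-Hölder derivatives of order $k$, where $0\le\epsilon\le1$. For $q<n_2$, the image of $\{\operatorname{rank}D\Psi\le q\}$ has dimension at most $q+(n_1-q)/(k+\epsilon)$.

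Fix $a\ne b$. Let $J$ be the matrix with $J_{ai}=1$ for $i\ne a$, $J_{ba}=-1$, and all other entries zero. Then $\ell^J_{ab}=1$ on $\Omega$. Choose a linear hyperplane $H\subset\mathbb R^N$ not containing $J$, and define
$$\Psi(x,A)=A-\ell^A_{ab}(x)J,\qquad(x,A)\in\mathbb R^d\times H.$$
If $C=A+tJ$ is critical at $x$ for the pair $a,b$, then $C=\Psi(x,A)$ and the $x$-derivatives of $\Psi$ vanish at $(x,A)$. The rank there is therefore at most $N-1$. Apply the theorem with $q=N-1$, $k=\lambda$ and $\epsilon\uparrow\beta$, or with $\epsilon=0$ if $\beta=0$. This proves the first assertion.

For the second, compactness gives $\delta>0$ such that $|\ell^C_{ab}|+\max_k|\partial_k\ell^C_{ab}|\ge4\delta$ on $\Omega$, for all $C$ in the support. Divide $\Omega$ into finitely many cubes, independent of $C$, on which these functions and their first derivatives oscillate by less than $\delta$. On each cube, either $|\ell^C_{ab}|\ge\delta$ throughout, or one partial derivative has absolute value at least $\delta$ throughout. By Fubini's theorem, $|\{x\in\Omega:|\ell^C_{ab}(x)|\le Bt\}|\le Kt$. Now integrate with respect to $\pi$. ■

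**Theorem 2.5** For the plug-in rule and any marginal, $S(r)$ is empty for $r<r_0$, and
$$\dim S(r)\le N-1+\gamma_1(r)\qquad(r_0<r<2r_0).$$
For distributions in $\mathcal D^{(\lambda,\omega)}$, one may replace $\gamma_1(r)$ by $\Delta(r)$.

**Proof.** For $r<r_0$, apply Theorem 2.2 to point masses, with $\gamma=\kappa=0$.

Let $\gamma_1(r)<\gamma<1$, so that $r<(1+\gamma)r_0$. By Lemma 2.3 and Theorem 2.2 with $\kappa=\gamma$, every $\gamma$-measure vanishes on $S(r)$. Frostman's lemma gives $\dim S(r)\le N-1+\gamma$.

The last assertion needs proof only when $s>d$. For $C\notin\mathcal Z$, Lemma 2.4 allows us to apply the uniform case of Theorem 2.2 to the point mass at $C$, with $\gamma=0$ and $\kappa=1$. Hence $S(r)\subset\mathcal Z$ for $r<2r_0$, and $\dim S(r)\le N-1+\theta$. ■

We turn to the lower bound. For $C^\lambda$ functions vanishing outside $\Omega$, we use the complete norm
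$$\|f\|_*=\sup|f|+\inf\{c>0:f/c\in\mathcal F^{(\lambda,\omega)}\}.$$
Let $\varphi$ be smooth, with compact support in the interior of $\Omega$. Suppose that $G$ is a sum of rescaled copies of $\pm a\varphi$ on nonoverlapping subcubes of side $h$. Its derivatives of order $\lambda$ vary by at most $Kah^{-\lambda}\min\{1,t/h\}$ over a distance $t$. By concavity, $\min\{1,t/h\}\le\omega(t)/\omega(h)$. Therefore, for $\sigma>s$,
$$a\le Kh^\sigma\quad\Longrightarrow\quad\|G\|_*\le\frac{Ka}{h^\lambda\omega(h)}\le Kh^{(\sigma-s)/2},\tag{2.4}$$
where the constants depend on $\varphi$. Fix one such $\varphi$ with $0\le\varphi\le1$ and $\varphi=1$ on $[\frac14,\frac34]^d$. A rescaled copy of $a\varphi$ is called a *standard bump of height $a$*.

**Definition 2.2** An *$(r,\gamma)$-scheme* consists of a probability measure $\mu$ on $\Omega$, a compactly supported probability measure $\nu$ on $\mathbb R$, positive numbers $a_j\to0$, a function $F_0$, and finite families of functions $\Phi_1,\Phi_2,\dots$, called stages. All the functions vanish outside $\Omega$. Each $\phi$ in each stage receives a sign $\xi_\phi$, and we put
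$$F_\xi=F_0+\sum_{j\ge1}G_{j,\xi},\qquad G_{j,\xi}=\sum_{\phi\in\Phi_j}\xi_\phi\phi,\qquad F_\xi^j=F_\xi-G_{j,\xi},$$
$$U_j=\bigcup_{\phi\in\Phi_j}\{\phi=a_j\},\qquad v_j=\max_{\phi\in\Phi_j}\int\phi^2d\mu,\qquad b_j(\xi,u)=\mu\{x\in U_j:|F_\xi^j(x)-u|\le a_j/2\}.$$
The following conditions are required.

- i) For $\phi\in\Phi_j$ we have $0\le\phi\le a_j$, and within each stage the sets $\{\phi>0\}$ are disjoint.
- ii) $\|F_0\|_*+\sum_j\max_\xi\|G_{j,\xi}\|_*<\infty$.
- iii) $v_j>0$, and for every $\xi$ we have $v_j^{-r}a_jb_j(\xi,u)\to\infty$ for $\nu$-almost every $u$.
- iv) Every interval of length $t$ has $\nu$-measure at most $Kt^\gamma$.

The measure $\nu$ will select the decision threshold. It is essential that $\nu$ does not depend on the signs, since otherwise a rule might read the signs from the cost.

**Lemma 2.6** Suppose that an $(r_l,\gamma_l)$-scheme is given for each $l=1,2,\dots$. For every rule there is one distribution, with all $\eta_i\in\mathcal F^{(\lambda,\omega)}$, such that $S(r_l)$ has positive $(N-1+\gamma_l)$-dimensional Hausdorff measure for every $l$. Its marginal can be taken uniform, or with density in $L_p$, if the marginals of all the schemes are so.

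**Proof.** Move the schemes by homotheties into disjoint cubes $Q_l\subset\Omega$. This preserves ii), because $\omega(kt)\le k\omega(t)$ for $k\ge1$. In the $l$th scheme, multiply the functions, the heights and the variable $u$ by a small constant, so that $\|F_{l,\xi}\|_*\le2^{-l}/4$ and $\nu_l$ is supported in $[-\frac14,\frac14]$.

Choose a probability measure $\mu$ whose restriction to each $Q_l$ is a positive multiple of the transported marginal. In the uniform case take Lebesgue measure. In the $L_p$ case take a mixture with sufficiently rapidly decreasing weights. These operations multiply $a_j,b_j,v_j$ by constants, so iii) is preserved. Define $P_\xi$ by this marginal and
$$\eta_1=f_\xi=\tfrac12+\sum_lF_{l,\xi},\qquad\eta_0=1-f_\xi,\qquad\eta_i=0\quad(i\ge2).$$
Then $\frac14\le f_\xi\le\frac34$ and $\eta_i\in\mathcal F^{(\lambda,\omega)}$. Let all the signs be independent and symmetric.

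For $|u|\le\frac14$ and $z\in[1,2]^{N-1}$, let $C(u,z)$ have entries
$$c_{10}=z_1(\tfrac12+u),\qquad c_{01}=z_1(\tfrac12-u),$$
and remaining off-diagonal entries $1+z_2,\dots,1+z_{N-1}$. This parametrization is bi-Lipschitz. The conditional cost of decision $0$ minus that of decision $1$ is $z_1(f_\xi-\frac12-u)$, and every other decision costs more than both. Say that $g$ *errs at $x$* if $g(x)=0$ and $f_\xi(x)>\frac12+u$, or if $g(x)\ne0$ and $f_\xi(x)<\frac12+u$. An error has excess cost at least $|f_\xi(x)-\frac12-u|$.

Fix $l,u,z$ and drop the index $l$. Put $n_j=\lfloor1/(64v_j)\rfloor$, which tends to infinity. Changing one sign in stage $j$ changes the law of $D_{n_j}$ by at most $\frac{64}{3}n_jv_j\le\frac13$ in Kullback–Leibler divergence. By Pinsker's inequality, the total variation distance is less than $\frac12$.

Condition on all signs outside stage $j$. This fixes the set $A$ whose measure is $b_j=b_j(\xi,u)$. If $x\in A$ and $\phi(x)=a_j$ with $\phi\in\Phi_j$, then $f_\xi(x)-\frac12-u$ has sign $\xi_\phi$ and absolute value at least $a_j/2$. The probability of an error at $x$, averaged over $\xi_\phi$, is therefore at least $\frac14$. Hence
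$$W=\int_AP_\xi\{g_{n_j}^{C(u,z)}\text{ errs at }x\}\,d\mu(x)$$
takes values in $[0,b_j]$ and has conditional mean at least $b_j/4$. So $W\ge b_j/8$ with conditional probability at least $1/7$, and in that case
$$\mathcal E_{n_j}(C(u,z))\ge a_jb_j(\xi,u)/16.\tag{2.5}$$

Any finite set of signs lies outside stage $j$ for all large $j$. Given these signs, the event that (2.5) holds infinitely often thus has probability at least $1/7$, by Fatou's lemma. By Lévy's zero–one law, this event has probability one.

Fubini's theorem now provides one $\xi$ such that, for every $l$, (2.5) holds infinitely often for $(\nu_l\times dz)$-almost every $(u,z)$. By iii), almost all these costs belong to $S(r_l)$. By iv), the image of $\nu_l\times dz$ is a $\gamma_l$-measure, which proves the lemma. ■

**Lemma 2.7** If $0<\gamma<\min\{1,\theta\}$ and $r>(1+\gamma)r_0$, there is an $(r,\gamma)$-scheme with uniform marginal.

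**Proof.** Choose $\sigma>s$ with $\gamma<d/\sigma$ and $r(2+d/\sigma)>1+\gamma$. For an integer $k\ge3$, put $J=k^d-1$ and $\tau=J^{-1/\gamma}$, and define $\gamma'$ by $\tau^{\gamma'}=(2k)^{-d}$. Since $\gamma'\to\gamma$ as $k\to\infty$, we may fix $k$ so large that
$$\tau\le\frac1{2J},\qquad\tau\le(2k)^{-\sigma},\qquad r(2+d/\sigma)>1+\gamma'.$$

Divide $\Omega$ into $k^d$ equal cubes, and let $\Omega_0,\dots,\Omega_J$ be the concentric cubes of half the side. Let $H_i$ be the homothety of positive ratio from $\Omega$ onto $\Omega_i$. Take a smooth $\chi$, compactly supported in the interior of $\Omega$, with $\chi=i$ on $\Omega_i$. For a word $w=(i_0,\dots,i_{j-1})\in\{1,\dots,J\}^j$, write $H_w=H_{i_0}\circ\dots\circ H_{i_{j-1}}$. Set
$$F_0=\sum_{j\ge0}\tau^j\sum_{|w|=j}\chi\circ H_w^{-1}.$$
By (2.4), $\|F_0\|_*<\infty$. The cubes $H_w(\Omega_0)$, over all words $w$, are disjoint. On $H_w(\Omega_0)$, the function $F_0$ has the constant value $u_w=\sum_{q<j}i_q\tau^q$.

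Let $\nu$ be the law of $u=\sum_{q\ge0}i_q\tau^q$, with independent digits uniform on $\{1,\dots,J\}$. If $w$ is the prefix of length $j\ge1$, then $0\le u-u_w\le2J\tau^j\le\tau^{j-1}$. For different words of length $j$, the numbers $u_w$ differ by at least $\tau^{j-1}$. Thus an interval of length $\tau^{j-1}$ has measure at most $3J^{-j}=3\tau^{j\gamma}$, which gives iv).

Put $a_j=4J\tau^j$. Since $\tau^{j/\sigma}\le(2k)^{-j}$, each $H_w(\Omega_0)$ with $|w|=j$ can be divided into equal cubes of side $h_j\asymp\tau^{j/\sigma}$. Let $\Phi_j$ consist of the standard bumps of height $a_j$ on these cubes. Condition i) is clear, and ii) follows from (2.4).

If $u$ has prefix $w$ of length $j$, then $|F_\xi^j-u|=|u_w-u|\le a_j/2$ throughout $H_w(\Omega_0)$. Consequently
$$b_j(\xi,u)\ge2^{-d}(2k)^{-d(j+1)}\asymp a_j^{\gamma'},\qquad v_j\le a_j^2h_j^d\asymp a_j^{2+d/\sigma}.$$
This proves iii). ■

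**Lemma 2.8** If $r>2r_0$, there is an $(r,1)$-scheme with uniform marginal.

**Proof.** Choose $\sigma>s$ with $r(2+d/\sigma)>2$. Let $F_0$ be smooth and compactly supported in the interior of $\Omega$, with $F_0(x)=x_1$ on $[\frac14,\frac34]^d$. Let $\nu$ be uniform on $[\frac38,\frac58]$, and put $a_0=1$.

Suppose that the stages before $j$ have been chosen. Let $B_j\ge1$ be a common Lipschitz constant of the partial sums $F_0+\sum_{i<j}G_{i,\xi}$. Take a smooth $\varphi_j$ with values in $[0,1]$, compactly supported in the interior of $\Omega$, and equal to $1$ on $\Omega$ outside a set of measure at most $2^{-j}/B_j$. Divide $\Omega$ into cubes of side $h_j$, put $a_j=h_j^\sigma$, and let $\Phi_j$ consist of the rescaled copies of $a_j\varphi_j$ on these cubes. By (2.4), we can take $h_j$ so small that
$$\max_\xi\|G_{j,\xi}\|_*\le2^{-j},\qquad a_j\le a_{j-1}/16,\qquad a_j\le B_j^{-j}.$$

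Only iii) needs checking. Fix $\xi$ and $u\in[\frac38,\frac58]$. Since $\sum_{i\ge1}a_i\le1/15$, the partial sum before stage $j$ takes the value $u$ on every segment crossing $[\frac14,\frac34]^d$ in the first coordinate direction. It stays within $a_j/4$ of $u$ on an interval of length $a_j/(2B_j)$ about that point. The stages after $j$ add at most $a_j/15$. Hence
$$|\{x\in\Omega:|F_\xi^j(x)-u|\le a_j/2\}|\ge2^{-d}a_j/B_j.$$
Let $b_j'(u)$ be the measure of the part of this set outside $U_j$. Then
$$\int b_j'(u)\,du\le a_j|\Omega\setminus U_j|\le2^{-j}a_j/B_j,$$
so $\sum_jB_jb_j'(u)/a_j<\infty$ for almost every $u$. For such $u$ and all large $j$, we get $b_j(\xi,u)\ge2^{-d-1}a_j^{1+1/j}$. Since $v_j\le a_j^{2+d/\sigma}$, condition iii) follows. ■

We can now state the result for the uniform marginal.

**Theorem 2.9** For $r_0<r<2r_0$,
$$\dim(\mathcal D^{(\lambda,\omega)},r)=N-1+\min\Big\{\frac r{r_0}-1,\ \frac ds\Big\}.$$
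The plug-in rule attains this value for all such $r$. For every rule there is a single distribution in $\mathcal D^{(\lambda,\omega)}$ for which $\dim S(r)$ is at least this value for all such $r$, and for which $S(r)$ has positive Lebesgue measure for all $r>2r_0$.

**Proof.** The upper bound is Theorem 2.5. For the lower bound, apply Lemma 2.6 to the schemes of Lemmas 2.7 and 2.8 with all permitted rational parameters, and use the fact that $S(r)$ increases with $r$. ■

## 3 Classification with nonuniform marginal

For the uniform marginal and $s>d$, every cost in $S(r)$ with $r<2r_0$ is critical. In this section we show that for other marginals, even those with bounded density, the noncritical costs can determine the dimension.

For $1\le p\le\infty$, define $\mathcal D_p^{(\lambda,\omega)}$ as in Definition 2.1, but require only that $\mu$ have a density in $L_p(\Omega)$. For $0<\gamma<1$, put
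$$\kappa_p(\gamma)=1-\frac{1-\gamma}{p}\in[\gamma,1],\qquad R_p(\gamma)=\frac{1+\kappa_p(\gamma)}{2+\theta+\kappa_p(\gamma)-\gamma}.$$
Clearing denominators shows that $R_p(\gamma)-r$ has the same sign as $\gamma-\gamma_p(r)$, for $r_0<r<2r_0$.

Again we start with the upper bound.

**Theorem 3.1** For the plug-in rule and every distribution in $\mathcal D_p^{(\lambda,\omega)}$,
$$\dim S(r)\le N-1+\Delta_p(r)\qquad(r_0<r<2r_0).$$

**Proof.** If $s\le d$, this follows from Theorem 2.5. Let $s>d$. By Theorem 2.5 and Lemma 2.4,
$$\dim(S(r)\cap\mathcal Z)\le N-1+\Delta(r).$$
Let $\Delta_p(r)<\gamma<1$, and let $\pi$ be a $\gamma$-measure with support disjoint from $\mathcal Z$. Hölder's inequality and Lemmas 2.3 and 2.4 give
$$\int w_t\,d\mu\le\Big\|\frac{d\mu}{dx}\Big\|_{L_p}\Big(\sup_\Omega w_t\Big)^{1/p}\Big(\int_\Omega w_t\,dx\Big)^{1-1/p}\le Kt^{\kappa_p(\gamma)}.$$
Since $r<R_p(\gamma)$, Theorem 2.2 yields $\pi(S(r))=0$. By Frostman's lemma, $\dim(S(r)\setminus\mathcal Z)\le N-1+\gamma$. ■

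For the lower bound, we put the mass of $X$ on thin strips around a Cantor set of decision boundaries. The bumps of each stage move the boundaries off the strips of that stage. Observations in those strips then carry no information about the later signs.

**Lemma 3.2** Let $\theta<\gamma<1$ and $r>R_p(\gamma)$. For every $0<\gamma'<\gamma$ there is an $(r,\gamma')$-scheme whose marginal has a density in $L_p$.

**Proof.** Choose $\sigma>s$ and $\kappa>\kappa_p(\gamma)$ such that
$$r(2+d/\sigma+\kappa-\gamma)>1+\kappa.\tag{3.1}$$
Put $a_0=1$. For $j\ge1$, the number $a_j$ will be a negative power of $2$, and $h_j,q_j$ are the smallest powers of $2$ with $h_j\ge a_j^{1/\sigma}$ and $q_j\ge a_j^\gamma$. Since $1/\sigma<\gamma<1$, we can choose the $a_j$ so that $a_j\le a_{j-1}^{\,j}$ and each term of the sequence
$$a_0,\ h_1,\ q_1,\ a_1,\ h_2,\ q_2,\ a_2,\ \dots$$
is at least $64$ times the next. Take $F_0$ as in Lemma 2.8.

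We first define $\nu$. Let
$$V_j=\{kh_j+lq_j:\ k,l=0,1,\dots,\quad kh_j<a_{j-1}/16,\quad lq_j<h_j/16\}.$$
This is a subset of $[0,a_{j-1}/16)$ with $a_{j-1}/(256q_j)$ elements. Let $\nu$ be the law of $u=\frac12+\sum_{j\ge1}u_j$, where the $u_j$ are independent and uniform on $V_j$. Note that
$$\sum_{i>j}u_i\le\frac{a_j}{15},\qquad\sum_{i>j}a_i\le\frac{a_j}{63}.\tag{3.2}$$
Different strings $(u_1,\dots,u_j)$ have different sums, all in $q_j\mathbb Z$. Each string has probability
$$\nu_j=\prod_{i\le j}\frac{256q_i}{a_{i-1}}\le\frac{256q_j}{a_{j-1}}\le512a_j^{\gamma-1/j}\le Ka_j^{\gamma'}.$$
Put $\nu_0=1$. An interval of length $t\in[a_j,a_{j-1})$ has $\nu$-measure at most
$$\Big(\frac{2t}{q_j}+1\Big)\nu_j=\frac{512\,t\,\nu_{j-1}}{a_{j-1}}+\nu_j\le Kt^{\gamma'}.$$
This proves iv).

Next we define the marginal and the bumps. Let $P_j$ be the set of numbers
$$y_j=\tfrac12+\sum_{1\le i\le j}u_i+\sum_{1\le i<j}\epsilon_ia_i,\qquad u_i\in V_i,\quad\epsilon_i=\pm1.$$
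Every $y_j$ belongs to $q_j\mathbb Z\cap[\frac38,\frac58]$ and is within $h_j/16$ of $h_j\mathbb Z$. If $i<j$ and $y_i\in P_i$ is formed from the same digits and signs, then (3.2) gives
$$\tfrac78a_i\le|y_j-y_i|\le\tfrac98a_i.\tag{3.3}$$
Put
$$W_j=\{x\in[\tfrac14,\tfrac34]^d:\operatorname{dist}(x_1,P_j)\le a_j/8\},\qquad\frac{d\mu}{dx}=c\sum_{j\ge1}a_j^{\kappa-1}I_{W_j},$$
where $c$ is a normalizing constant. Since $|W_j|\le a_j^{1-\gamma}$, the $j$th summand has $L_p$ norm at most $a_j^{\kappa-\kappa_p(\gamma)}$ and integral at most $a_j^{\kappa-\gamma}$. Thus the series converges in $L_p$.

Consider the cubes of side $h_j$ which are centred at points of $h_j\mathbb Z^d$ and meet $W_j$. Let $\Phi_j$ consist of the standard bumps of height $a_j$ on them. Then i) holds, and ii) follows from (2.4).

To estimate $v_j$, let $Q$ be one of these cubes and let $i<j$. For $x\in Q$, the coordinate $x_1$ is within $2h_j\le a_i/32$ of $P_j$. By (3.3), its distance from some point of $q_i\mathbb Z$ lies between $a_i/2$ and $2a_i$. As $q_i\ge64a_i$ and $P_i\subset q_i\mathbb Z$, it follows that $Q\cap W_i=\emptyset$. Also $|Q\cap W_j|\le a_j^{1-\gamma}h_j^d$. Hence
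$$\mu(Q)\le ca_j^{\kappa-\gamma}h_j^d+c\sum_{i>j}a_i^{\kappa-\gamma}\le Ka_j^{\kappa-\gamma+d/\sigma},$$
where we used $\kappa>\gamma$ and $a_{j+1}\le a_j^{j+1}$. Therefore
$$v_j\le Ka_j^{2+d/\sigma+\kappa-\gamma}.\tag{3.4}$$

To estimate $b_j$, fix $\xi$ and $u=\frac12+\sum u_i$. The set
$$E_j=\{t\in[\tfrac14,\tfrac34]:\operatorname{dist}(t,h_i\mathbb Z)\le h_i/4\text{ for all }i\le j\}$$
has measure $2^{-j-1}$. Fix $x'\in E_j^{d-1}$; for $d=1$ this variable is absent. We choose $y_1,\dots,y_j$ successively, using the digits of $u$. Once $y_i$ is known, the segment
$$\{(x_1,x'):|x_1-y_i|\le2a_i\}$$
lies in the set $\{\phi_i=a_i\}$ for one bump $\phi_i\in\Phi_i$. This is because $(y_i,x')\in W_i$ and $h_i/16+2a_i\le h_i/4$. Put $\epsilon_i=-\xi_{\phi_i}$, which determines $y_{i+1}$.

Now let $x=(x_1,x')$ with $|x_1-y_j|\le a_j/8$. By (3.3), $\phi_i(x)=a_i$ for all $i\le j$. Thus $x\in U_j\cap W_j$, and the stages before $j$ cancel the shifts $\epsilon_ia_i$:
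$$F_\xi^j(x)-u=(x_1-y_j)-\sum_{i>j}u_i+\sum_{i>j}G_{i,\xi}(x).$$
By (3.2), the right side has absolute value less than $a_j/2$. Integrating over $x_1$ and $x'$, we obtain
$$b_j(\xi,u)\ge\frac c4\,2^{-(j+1)(d-1)}a_j^\kappa=a_j^{\kappa+o(1)}.$$
In particular $v_j>0$. Together with (3.1) and (3.4), this proves iii). ■

**Theorem 3.3** For $1\le p\le\infty$ and $r_0<r<2r_0$,
$$\dim(\mathcal D_p^{(\lambda,\omega)},r)=N-1+\Delta_p(r),$$
with $\Delta_p$ given by (1.1). The plug-in rule attains this value for all $p$ and $r$. For every rule and every $p$, a single distribution gives the lower bound for all such $r$. If all marginals on $\Omega$ are allowed, the minimax dimension is $N-2+r/r_0$.

**Proof.** The upper bound is Theorem 3.1. Apply Lemma 2.6 to the schemes of Lemmas 2.7 and 3.2 with all permitted rational parameters. The former give $\dim S(r)\ge N-1+\Delta(r)$. If $\theta<\gamma<\gamma_p(r)$, then $r>R_p(\gamma)$. Hence the latter give $\dim S(r)\ge N-1+\gamma_p(r)$ whenever $\gamma_p(r)>\theta$. Since $\gamma_p(r)\le\gamma_1(r)$, this covers every case in which $\Delta_p(r)>\Delta(r)$. The last assertion follows from the case $p=1$ and Theorem 2.5. ■

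Finally we return to the binary loss of [3], with $c_{10}=\alpha$ and $c_{01}=2-\alpha$.

**Corollary 3.4** For $r_0<r<2r_0$, the minimax Hausdorff dimension of the set of $\alpha\in(0,2)$ at which the excess risk is not $O(n^{-r})$ equals $\Delta(r)$ for the class $\mathcal D^{(\lambda,\omega)}$, and $\Delta_p(r)$ for the class $\mathcal D_p^{(\lambda,\omega)}$.

**Proof.** Every binary cost matrix is a positive multiple of exactly one of these matrices. A rule for the $\alpha$-losses therefore extends to a rule on $\mathcal C$ which is invariant under scaling, and the plug-in rule is already invariant. For an invariant rule, $S(r)$ is the cone over the set of slow $\alpha$, so its dimension exceeds that of this set by exactly one. Apply Theorems 2.9 and 3.3 with $N=2$. ■
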